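# An Entropy Law for Age-Priority Scheduling in Underloaded Uplink Networks with Unobserved Bernoulli Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an uplink in which an access point schedules one of $N$ nodes per slot without seeing their independent Bernoulli packet arrivals. Liu, Zhang, Gong and Chen showed that two counters per node form a sufficient statistic for this problem. We determine what is lost when nodes are ranked only by increasing, node-dependent functions of the sum of these counters, which is the age of information (AoI). Draw a node with probability proportional to its weight divided by its arrival rate, and let $H_c$ be its entropy given its arrival rate rounded to a power of two. In every network, every such ranking policy has weighted AoI at least $H_c/2-O(\ln(2+H_c))$ times the weighted mean age at the sources. If the largest arrival rate and the smallest success probability satisfy $N\lambda_{\max}\le p_{\min}/48$, an explicit ranking policy attains this factor up to an error of the same order, while the unrestricted optimum has factor at most $49/48$. For arbitrary load we prove an upper bound in terms of the unconditional entropy, and we show that the conditional law can fail without the load assumption. For two-state Markov arrivals, the worst-case ratio of the best ranking policy to the optimum is $\Theta(N)$.

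**Index Terms:** Age of information, multiuser scheduling, partial observations, index policies, lower bounds, entropy.

## I. Introduction

Remote monitoring and control depend on recent information about many physical processes. The age of information (AoI) measures how old the receiver's newest sample is. When several sources share a channel, the standard low-complexity approach gives each source an index that grows with its AoI and serves the largest index. The greedy, Max-Weight and Whittle policies for sources that always have a fresh packet are of this form [2].

In an uplink with random arrivals, the access point (AP) does not know which nodes have something new to send. Liu, Zhang, Gong and Chen [1] showed that, for Bernoulli arrivals, its belief about a node is determined by the last observed local age $k$ and the number $m$ of slots since that observation. They built the Partially Observable Max-Weight (POMW) policy on this pair and proved a ratio of $2/\lambda_{\min}$ to a universal lower bound. In simulations, POMW outperformed the max weighted AoI (MWA) policy, which uses only the AoI $k+m$.

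This leaves open whether the state reduction can be carried one step further. MWA is just one index, and another function of $k+m$, tuned to all the network parameters, might do as well as POMW. The guarantees in [1] do not settle the matter: we show that an index of $k+m$ satisfies them too. We therefore study the best policy in this whole class, which we call the *age-priority* policies. Our contributions are as follows.

- For every network with independent Bernoulli arrivals, we prove a lower bound for all age-priority policies. Relative to the mean age at the sources, its leading term is half a conditional entropy $H_c$. This quantity measures how many nodes of comparable importance share a time scale (Theorem 1).
- We construct an age-priority policy that matches the bound, including the constant $1/2$, whenever $N\lambda_{\max}\le p_{\min}/48$ (Theorem 2). In this regime the loss is large exactly when $H_c$ is large. It is bounded, for any $N$, if each dyadic range of arrival rates contains boundedly many nodes.
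- For arbitrary load, a second policy achieves half the unconditional entropy plus channel-dependent terms (Theorem 3). An example with unequal channels attains this bound although $H_c=0$ (Proposition 5).
- For the Markov arrival model also considered in [1], there are networks in which every age-priority policy is at least $N/16$ times worse than POMW. This order is the largest possible for stationary arrivals (Theorem 4).

Several earlier works are related. Sun, Uysal-Biyikoglu and Kompella [3] proved that Maximum-Age-First is optimal for synchronized arrivals, symmetric penalties and one exponential server. Jiang et al. [4] analyzed round robin with Bernoulli arrivals. Kadota and Modiano [5] obtained constant-factor guarantees with observed arrivals, and Zhao and Kadota [6] analyzed Max-Weight with estimated ages under renewal arrivals.

The mechanism behind our lower bounds is known in practice. The WiFresh system [7] is designed to avoid repeatedly polling an old source with an empty queue, and it outperformed Maximum-Age-First in experiments. We are not aware of a published lower bound over all priority functions, or of a construction matching one network by network. Our analysis borrows Kraft's inequality from source coding [8], the random covering viewpoint of Mandelbrot [9] and Shepp [10], and a standard estimate for walks on expanders [11].

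***Notations:*** We write $x^+=\max\{x,0\}$. Entropies are in nats. A *window* is a set of consecutive slots. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants, and $C$ may change between occurrences.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. Node $i\in\{1,\dots,N\}$ has weight $\omega_i>0$ and keeps only its latest packet. A packet arrives at node $i$ in each slot with probability $\lambda_i\in(0,1]$, independently over slots and nodes. Put $\gamma_i=1-\lambda_i$.

The AP schedules at most one node per slot. A transmission of node $i$ in slot $t$ succeeds if $U_t\le p_i$, where $p_i\in(0,1]$. The variables $U_t$ are i.i.d. uniform on $[0,1]$, independent of the arrivals, and unknown when the decision is made.

The local age $d_{t,i}$ and the AoI $D_{t,i}$ start from $d_{0,i}=D_{0,i}=1$ and obey

$$
d_{t+1,i}=\begin{cases}1,&\text{arrival at } i \text{ in slot } t,\\ d_{t,i}+1,&\text{otherwise,}\end{cases}
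\qquad
D_{t+1,i}=\begin{cases}d_{t,i}+1,&\text{success of } i \text{ in slot } t,\\ D_{t,i}+1,&\text{otherwise.}\end{cases}
$$

Thus $d_{t,i}\le D_{t,i}\le t+1$. The AP knows every $D_{t,i}$, but observes $d_{t,i}$ only through a successful transmission.

### B. Performance Metric and Benchmarks

The expected weighted sum AoI of a policy $\pi$ is

$$
R^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\omega_i\,\mathbb E[D_{t,i}].
$$

Let $R^*$ be its infimum over all policies, and define

$$
A=\sum_i\frac{\omega_i}{\lambda_i},\qquad B=\Big(\sum_i\sqrt{\omega_i/p_i}\Big)^2 .
$$

Here $A$ is the weighted mean age at the sources, and $B$ measures the cost of sharing the channel.

The POMW policy with parameters $\beta_i>0$ schedules a maximizer of $\beta_ip_iG_{t,i}$, where $G_{t,i}$ is the conditional mean of $D_{t,i}-d_{t,i}$ given the AP's observations. The following benchmarks use standard arguments (see [2], [5], [6]) and are not claimed as new.

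***Proposition 1.*** We have $NR^*\ge\max\{A,B/2\}$ and

$$
NR^{POMW}\le A+\Big(\sum_i\beta_i\Big)\Big(\sum_i\frac{\omega_i}{\beta_ip_i}\Big).\tag{1}
$$

For $\beta_i=\sqrt{\omega_i/p_i}$, the right side is $A+B$.

*Proof.* The bound $A$ follows from $D_{t,i}\ge d_{t,i}$ and $\mathbb E[d_{t,i}]\uparrow1/\lambda_i$. If node $i$ has $n_i$ successes in $T$ slots, then $\sum_tD_{t,i}\ge T^2/(2n_i+2)$. Since $\sum_i\mathbb E[n_i]/p_i\le T$, the Jensen and Cauchy–Schwarz inequalities give the bound $B/2$.

Under POMW, the conditional drift of $\sum_i\beta_iD_{t,i}$ is $\sum_i\beta_i-\max_i\beta_ip_iG_{t,i}$. The long-run mean of this maximum is therefore at most $\sum_i\beta_i$. Now use $\mathbb E[D_{t,i}]=\mathbb E[d_{t,i}]+\mathbb E[G_{t,i}]$. ∎

### C. Age-Priority Policies

***Definition 1.*** A policy is an *age-priority policy* if there are strictly increasing functions $f_1,\dots,f_N$ on the positive integers such that any node scheduled in slot $t$ maximizes $f_i(D_{t,i})$. Let $R^{\mathrm{pri}}$ be the infimum of $R^\pi$ over these policies.

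The functions may depend on all network parameters. Ties and idling may be decided at random or from the entire history. Nondecreasing functions with ties broken by node label are also covered, because the pairs $(i,D)$, ordered lexicographically by $(f_i(D),-i,D)$, embed in the real line. MWA is the case $f_i(D)=\omega_ip_iD$.

***Definition 2.*** The *octave* of node $i$ is $s(i)=\lfloor\log_2(1/\lambda_i)\rfloor$. Put

$$
\nu_i=\frac{\omega_i}{\lambda_iA},\qquad \sigma_i=\frac{\nu_i}{\sum_{j:s(j)=s(i)}\nu_j},
$$

$$
H=\sum_i\nu_i\ln\frac1{\nu_i},\qquad H_c=\sum_i\nu_i\ln\frac1{\sigma_i}.
$$

The network is *underloaded* if $N\lambda_{\max}\le p_{\min}/48$.

If $I$ has distribution $\nu$, then $H$ is the entropy of $I$ and $H_c$ is its conditional entropy given $s(I)$. When $S$ octaves are occupied,

$$
H_c\le H\le\min\{\ln N,\;H_c+\ln S\}.\tag{2}
$$

## III. Entropy Lower Bound

### A. Blocking

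Polling a node that has no new packet does not lower its priority. Such a node can therefore keep other nodes off the channel until its next arrival.

***Proposition 2.*** Let $y,y'$ be positive integers.

(a) Under an age-priority policy with $f_j(y')\ge f_i(y)$, node $i$ is not scheduled in any slot in which $d_{t,j}>y'$ and $D_{t,i}\le y$.

(b) Suppose that, in a window $W$ of $y$ slots, node $i$ has no success in a slot with $D_{t,i}\le y$. Then, for each integer $0\le v\le y$, at most $v$ slots of $W$ have $D_{t,i}\le v$. In particular, $\sum_{t\in W}D_{t,i}\ge y^2/2$.

*Proof.* For (a), note that $f_j(D_{t,j})\ge f_j(d_{t,j})>f_j(y')\ge f_i(D_{t,i})$.

For (b), start at the first slot of $W$ with $D_{t,i}\le v$, if there is one. The AoI then grows by one per slot until it reaches $y+1$ or $W$ ends. If $W$ ends first, at most $v$ slots have AoI at most $v$. Otherwise the values $v+1,\dots,y+1$ occupy $y+1-v$ slots, and only $v-1$ slots remain. Summing the numbers of slots with $D_{t,i}>v$ over $0\le v<y$ gives the last claim. ∎

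### B. Lower Bound for All Priority Functions

***Theorem 1.*** In every network with independent Bernoulli arrivals, every age-priority policy $\pi$ satisfies

$$
NR^\pi\ge A\Big(\frac{H_c}{2}-\frac32\ln(1+H_c)-C\Big).\tag{3}
$$

*Proof.* See Appendix A. ∎

The following intuition explains the entropy. Suppose node $i$ reaches a given priority level at age $x_i$. It then blocks that level for a fraction of about $e^{-\lambda_ix_i}$ of the time. To keep the level usable, we want $\sum_ie^{-\lambda_ix_i}$ to be bounded. This is Kraft's inequality for the code lengths $\lambda_ix_i$, whose $\nu$-average is then at least about an entropy. The factor $1/2$ is the mean of a sawtooth.

The entropy is conditional because a slow node can use the short gaps between the blocking periods of much faster nodes. The next section exploits this.

## IV. Two Age-Priority Policies

Our first policy imposes Kraft's inequality separately in each octave.

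**Octave-Deadline (OD) policy.** Label the nodes so that $\lambda_1\ge\dots\ge\lambda_N$, and set

$$
x_i=\Big\lceil\frac1{\lambda_i}\ln\frac4{\sigma_i}\Big\rceil.\tag{4}
$$

Call node $i$ *overdue* when $D_{t,i}>x_i$. Schedule the overdue node with the smallest label. If no node is overdue, schedule a node with the largest AoI.

This is the age-priority policy with $f_i(D)=(N+1-i)\mathbf 1\{D>x_i\}-1/(D+1)$. The fraction of slots in which the slowest node is unblocked can be exponentially small in the number of octaves. The main task in the analysis is to show that these slots still occur regularly enough, and that faster nodes do not use them all.

Our second policy imposes a single Kraft inequality on the whole network.

**Shifted Max-Weight (SMW) policy.** Given $\mu_i>0$ with $\sum_i\mu_i\le1$ and offsets $z_i\ge0$, always schedule a maximizer of

$$
f_i(D_{t,i})=\frac{\omega_i}{\mu_i}(D_{t,i}-z_i).\tag{5}
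$$

Both policies take $O(N)$ operations per slot.

## V. Performance Analyses

### A. From Deadlines to Average AoI

For a policy and numbers $z_i\ge0$, define

$$
X=\sum_i\omega_iz_i,\qquad Y=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\omega_i\,\mathbb E[(D_{t,i}-z_i)^+].
$$

Clearly $NR^\pi\le X+Y$. The next result recovers the factor $1/2$.

***Proposition 3.*** With Bernoulli arrivals, every policy satisfies

$$
NR^\pi\le\frac X2+\frac A2\Big(3+\ln\Big(1+\frac XA\Big)\Big)+Y+2\sqrt{XY}.\tag{6}
$$

*Proof.* See Appendix B. ∎

***Proposition 4.*** For any arrival processes independent of the channel, the SMW policy with offsets $z_i$ satisfies

$$
Y\le\sum_i\frac{\omega_i}{\mu_i}\Big(\frac1{p_i}+\sup_t\mathbb E[(d_{t,i}-z_i)^+]\Big).\tag{7}
$$

*Proof.* Let $V_t=\sum_i\frac{\omega_i}{\mu_ip_i}(D_{t,i}-1-z_i)^+$, and let $j$ be the scheduled node. Conditionally on $j$ and on all current ages, the drift of $V_t$ is at most

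$$
\sum_i\frac{\omega_i}{\mu_ip_i}-f_j(D_{t,j})^++f_j(d_{t,j})^+ .
$$

By the choice of $j$,

$$
f_j(D_{t,j})^+\ge\sum_i\mu_if_i(D_{t,i})^+=\sum_i\omega_i(D_{t,i}-z_i)^+.
$$

Also $f_j(d_{t,j})^+\le\sum_if_i(d_{t,i})^+$. Take expectations, average over $t$, and use $V_t\ge0$. ∎

***Remark 1.*** Take $z_i=1$ in (7). Since $1/p_i+1/\lambda_i-1\le1/(\lambda_ip_i)$, we obtain

$$
R^{SMW}\le\frac1N\sum_i\omega_i\Big(\frac1{\lambda_i\mu_ip_i}+1\Big).
$$

This is the bound from which [1, Theorem 2 and Corollary 2] follow. Those guarantees can thus be met without maintaining any belief.

### B. Upper Bounds

***Theorem 2.*** In every underloaded network with independent Bernoulli arrivals,

$$
NR^{OD}\le A\Big(\frac{H_c}2+C\ln(2+H_c)\Big).\tag{8}
$$

*Proof.* See Appendix C. ∎

***Theorem 3.*** In every network with independent Bernoulli arrivals, the SMW policy with

$$
\mu_i=\frac12\Big(\nu_i+\sqrt{\frac{\omega_i}{p_iB}}\Big),\qquad z_i=\Big\lceil\frac1{\lambda_i}\ln\frac{1+H}{\nu_i}\Big\rceil
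$$

satisfies

$$
NR^{SMW}\le\frac{AH}2+C\big(A\ln(2+H)+B+\sqrt{ABH}\big).\tag{9}
$$

*Proof.* We have $\sum_i\omega_i/(\mu_ip_i)\le2B$ and

$$
\mathbb E[(d_{t,i}-z_i)^+]\le\frac{\gamma_i^{z_i}}{\lambda_i}\le\frac{\nu_i}{(1+H)\lambda_i}.
$$

Hence (7) gives $Y\le2B+2A/(1+H)$. Since $\sum_i\omega_i\le A$, we also have $X\le A(H+\ln(1+H)+1)$. Substitute both estimates into (6). ∎

### C. The Best Achievable Performance

***Corollary 1 (entropy law).*** In every underloaded network with independent Bernoulli arrivals,

$$
\frac{NR^{\mathrm{pri}}}{A}=\frac{H_c}2+O(\ln(2+H_c)),\qquad 1\le\frac{NR^*}{A}\le\frac{49}{48}.\tag{10}
$$

Moreover, take any Bernoulli network and multiply all its arrival rates by $2^{-n}$. As $n\to\infty$, every limit point of $R^{\mathrm{pri}}/R^*$ equals $H_c/2+O(\ln(2+H_c))$. The same holds for $R^{\mathrm{pri}}/R^{POMW}$ with any fixed $\beta_i$.

*Proof.* The first relation combines Theorems 1 and 2. The second follows from Proposition 1 and

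$$
B\le\frac{N\sum_i\omega_i}{p_{\min}}\le\frac{N\lambda_{\max}}{p_{\min}}A\le\frac A{48}.
$$

The scaling leaves $H_c$ and the last term of (1) unchanged, sends $A$ to infinity, and eventually makes the network underloaded. ∎

***Corollary 2.*** Consider independent Bernoulli arrivals at arbitrary load.

(a) If at most $S$ octaves are occupied, then $NR^{\mathrm{pri}}=\Theta(B+A(1+H_c))$, with constants depending only on $S$.

(b) For $N\ge2$, the supremum of $R^{\mathrm{pri}}/R^*$ over $N$-node networks is $\frac12\ln N+O(\sqrt{\ln N})$.

*Proof.* Part (a) follows from (2), (3), (9) and Proposition 1. For the upper bound in (b), use (9) with $H\le\ln N$, $A\le NR^*$ and $B\le2NR^*$. For the lower bound, apply Corollary 1 to identical nodes. ∎

With correlation in time, the worst-case loss is much larger.

***Theorem 4.*** Suppose the arrival processes are stationary, independent of the channel, and have finite mean local ages. Then

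$$
R^{\mathrm{pri}}\le(\sqrt N+\sqrt2)^2R^*.
$$

Conversely, for every $N$ there is a symmetric network with reliable channels and independent two-state Markov arrivals in which

$$
R^{\mathrm{pri}}\ge\frac N{16}R^{POMW}\ge\frac N{16}R^*.
$$

Here POMW uses $\beta_i=1$ and the exact posterior means.

*Proof.* See Appendix D. ∎

***Remark 2.*** The lower bounds concern Definition 1, and do not say that beliefs are necessary. Round robin [4] and the stationary randomized policy [5] lie outside this class and are never blocked.

## VI. Analytical Examples

### A. Comparison with the MWA Policy

The choice of priority functions can matter by a factor of order $N$. Let $\omega_i=p_i=1$ and $\lambda_i=2^{-i}/(48N)$, and put $y=1/\lambda_N$. The network is underloaded, $H_c=0$ and $A\le2y$. Theorem 2 gives $R^{OD}=O(y/N)$.

Under MWA, apply Proposition 2 with $j=N$ and $y'=y$. Node $N$ has local age above $y$ throughout a sufficiently late window of $y$ slots with probability $\gamma_N^{2y-1}\ge1/16$. Hence $R^{MWA}\ge y/32$.

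### B. The Role of the Load Assumption

Let $\omega_i=\lambda_i=2^{-i}/N^2$ with $N\ge24$. Then $A=N$, $H_c=0$ and $H=\ln N$. With reliable channels the network is underloaded, so $R^{\mathrm{pri}}=O(1)$. Changing only the channels moves the answer from $H_c/2$ to $H/2$.

***Proposition 5.*** If $p_i=2^{-i}$ in this network, then $R^*\le1+1/N$, while

$$
R^{\mathrm{pri}}=\tfrac12\ln N+O(\ln\ln N).
$$

*Proof.* Here $B=1$, so Proposition 1 and Theorem 3 give the upper bounds.

For the lower bound, we may assume that $N$ is large. Put $L=\ln N$ and $y_i=\lfloor(L-3\ln L)/\lambda_i\rfloor$. Let $\mathcal K$ consist of the $\lceil N/L\rceil$ nodes with the largest $f_i(y_i)$. In any sufficiently late slot,

$$
\Pr(d_{t,j}>y_j)=\gamma_j^{y_j}\ge\frac{L^3}{eN}.
$$

So the probability that no $j\in\mathcal K$ has $d_{t,j}>y_j$ is at most $e^{-L^2/e}$.

By Proposition 2(a), a node $i\notin\mathcal K$ can succeed at an age at most $y_i$ only in such a slot, and only if $U_t\le p_i$. In a window of $y_i$ slots, this has probability at most

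$$
y_ip_ie^{-L^2/e}\le N^2Le^{-L^2/e}=O(1/L).
$$

Proposition 2(b) now gives $R^\pi\ge(1-O(1/L))(L-3\ln L-1)/2$. ∎

In this example $\sum_i\lambda_i/p_i=1/N$. The hypothesis of Theorem 2 therefore cannot be replaced by a constant bound on this total load.

## VII. Conclusions

We determined how well nodes can be ranked by age alone when their arrivals are hidden. In underloaded Bernoulli networks, the optimal factor over the source age is half a conditional entropy, up to a logarithmic error, and a deadline rule attains it. When this entropy is large, no increasing index of $k+m$ can replace the two counters of [1]. For Markov arrivals, the worst-case loss is linear in $N$.

We have not optimized the absolute constants. Future work includes networks that are not underloaded and occupy many octaves, for which our lower and upper bounds involve different entropies.

## Appendix A: Proof of Theorem 1

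Let $h(i)=\lfloor\log_2(1/\sigma_i)\rfloor$. Partition the nodes into groups with a common value of $(s(i),h(i))$. In a group $\mathcal G$ of $n$ nodes, the numbers $\nu_i$ differ by at most a factor of two, so $\nu_i\le2\nu(\mathcal G)/n$. With $L=\ln n$, we claim that

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i\in\mathcal G}\nu_i\lambda_i\mathbb E[D_{t,i}]\ge\nu(\mathcal G)\Big(\frac L2-\ln(1+L)-C\Big).\tag{11}
$$

By enlarging $C$, we may assume that $n$ is large. Let $\lambda$ be the largest rate in $\mathcal G$. All its rates lie in $(\lambda/2,\lambda]$.

*Case 1: $\lambda>1/L$.* For $t\ge L^2$, a node with $D_{t,i}\le L^2$ has had a success within the last $L^2$ slots. There are at most $L^2$ such nodes. Every other node of $\mathcal G$ has $\lambda_iD_{t,i}>L/2$. The left side of (11) is thus at least $\nu(\mathcal G)(1-2L^2/n)L/2$, which suffices.

*Case 2: $\lambda\le1/L$.* Put

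$$
y_i=\Big\lfloor\frac{L-2\ln L}{\lambda_i}\Big\rfloor,\qquad \ell=\Big\lceil\frac1\lambda\Big\rceil.
$$

Let $\mathcal K$ consist of the $\lceil n/L\rceil$ nodes of $\mathcal G$ with the largest $f_i(y_i)$.

In a sufficiently late block of $\ell$ slots, node $j$ has $d_{t,j}>y_j$ throughout exactly when it has no arrival in a certain set of $y_j+\ell-1$ slots. Using $1-u\ge e^{-u/(1-u)}$, this event has probability at least

$$
\exp\Big(-\frac{L-2\ln L+1}{1-1/L}\Big)\ge\frac{L^2}{e^2n}.
$$

By independence, it fails for all $j\in\mathcal K$ with probability at most $e^{-L/e^2}$.

For $i\in\mathcal G\setminus\mathcal K$, a window of $y_i$ slots is covered by at most $2L+1$ blocks. By Proposition 2(a), the hypothesis of Proposition 2(b) holds in this window except with probability $(2L+1)e^{-L/e^2}=O(1/L)$. Partitioning time into such windows shows that the lower time average of $\lambda_i\mathbb E[D_{t,i}]$ is at least

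$$
\big(1-O(1/L)\big)\frac{L-2\ln L-1}2 .
$$

Since $\nu(\mathcal K)=O(\nu(\mathcal G)/L)$, this proves (11).

*Summing over groups.* Let $n_i$ be the size of the group of $i$, and put $\bar L=\sum_i\nu_i\ln n_i$. As $\omega_i=A\nu_i\lambda_i$, (11) and Jensen's inequality give

$$
\frac{NR^\pi}A\ge\frac{\bar L}2-\ln(1+\bar L)-C.\tag{12}
$$

For $i\in\mathcal G$, the sum $\sigma(\mathcal G)=\sum_{j\in\mathcal G}\sigma_j$ satisfies

$$
n_i\sigma_i/2\le\sigma(\mathcal G)\le\min\{1,2n_i\sigma_i\}.
$$

It follows that $\bar L\le H_c+\ln2$ and

$$
H_c\le\bar L+\ln2+\sum_{\mathcal G}\nu(\mathcal G)\ln\frac1{\sigma(\mathcal G)}.
$$

The last sum is the conditional entropy of $h(I)$ given $s(I)$, so it is at most the entropy of $h(I)$. A nonnegative integer variable of mean $u$ has entropy at most $1+\ln(1+u)$, by the maximum-entropy property of the geometric law [8]. Since $\mathbb E[h(I)]\le H_c/\ln2$, we obtain $\bar L\ge H_c-\ln(1+H_c)-C$. Substituting both bounds on $\bar L$ into (12) proves (3). ∎

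## Appendix B: Proof of Proposition 3

Fix a node and drop its index. For $\varepsilon>0$, put $x=(1+\varepsilon)z$ and $m=\lceil\lambda^{-1}\ln(1+\lambda z)\rceil$. Large ages satisfy

$$
D_t\mathbf 1\{D_t>x\}\le(1+1/\varepsilon)(D_t-z)^+.\tag{13}
$$

To handle the remaining ages, split $\{1,\dots,T\}$ into maximal runs during which the AP holds the same packet. Suppose a run starts at age $a$ and has $n$ slots with age at most $x$. These ages are consecutive integers and $n\le x$, so their sum is at most

$$
\frac{n(a+x)}2\le\frac{n(x+m+1)}2+\frac x2(a-m-1)^+ .
$$

The first run has $a=2$. Each later run belongs to a different packet that arrived in one of the slots $0,\dots,T-1$. If the next arrival comes $\Gamma$ slots after that packet, then $a\le\Gamma+1$. The gap $\Gamma$ following an arrival is geometric, with $\mathbb E[(\Gamma-m)^+]=\gamma^m/\lambda$. Summing over all packets, delivered or not, bounds the expected total of $(a-m-1)^+$ by $1+T\gamma^m$. Therefore

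$$
\begin{aligned}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[D_t\mathbf 1\{D_t\le x\}]
&\le\frac{x+m+1}2+\frac{x\gamma^m}2\\
&\le\frac z2+\varepsilon z+\frac{3+\ln(1+\lambda z)}{2\lambda},
\end{aligned}\tag{14}
$$

where we used $\gamma^m\le1/(1+\lambda z)$ and $\lambda\le1$.

Add (13) and (14) over the nodes with weights $\omega_i$. By Jensen's inequality, $\sum_i\nu_i\ln(1+\lambda_iz_i)\le\ln(1+X/A)$. Hence

$$
NR^\pi\le\frac X2+\frac A2\Big(3+\ln\Big(1+\frac XA\Big)\Big)+Y+\varepsilon X+\frac Y\varepsilon .
$$

Taking the infimum over $\varepsilon$ gives (6). ∎

## Appendix C: Proof of Theorem 2

We will find an absolute constant $C_1$ such that, with $\ell_i=\lceil C_1/\lambda_i\rceil$,

$$
\Pr(D_{t,i}>x_i+2n\ell_i)\le2^{-n}\quad\text{for all } i,\ t \text{ and integers } n\ge0.\tag{15}
$$

This implies the theorem. Indeed, take $z_i=x_i+2\ell_i\lceil\log_2(1+H_c)\rceil$. Summing (15) gives $\mathbb E[(D_{t,i}-z_i)^+]\le4\ell_i/(1+H_c)$, so $Y=O(A/(1+H_c))$. By (4), $X\le A(H_c+O(\ln(2+H_c)))$. Proposition 3 then yields (8).

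To prove (15), fix $i$ and write $\ell=\ell_i$ and $p=p_{\min}$. Extend the arrivals to negative slots, and let $\tilde d_{t,k}$ be the resulting stationary local ages. Then $d_{t,k}=\min\{\tilde d_{t,k},t+1\}$. Put

$$
b_k=\Pr(\tilde d_{t,k}>x_k)=\gamma_k^{x_k}\le\frac{\sigma_k}4,\qquad\theta_j=\prod_{k\le j}(1-b_k).
$$

The $b_k$ in each octave sum to at most $1/4$. Also, if $k\ge j$ and $s(k)=s(j)+m$, then $\lambda_k\le\min\{1,2^{1-m}\}\lambda_j$. These two facts give

$$
\frac{\lambda_j}{\theta_j}\le\lambda_1\max_{m\in\{0,1,\dots\}}\Big[\min\{1,2^{1-m}\}\Big(\frac43\Big)^{m+1}\Big]\le2\lambda_1,\tag{16}
$$

$$
\sum_{k>j}\frac{\lambda_kb_k}{1-b_k}\le\frac43\cdot\frac14\cdot3\lambda_j=\lambda_j.\tag{17}
$$

**Step 1: A large age forces bad windows.** Call slot $\tau$ *clear* if $U_\tau\le p$ and $\tilde d_{\tau,k}\le x_k$ for all $k\le i$. For $j<i$, let $F_{\tau,j}$ be the event that $\tilde d_{\tau,k}\le x_k$ for all $j<k\le i$.

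Consider a window of $\ell$ slots, and let $Z$ be its number of clear slots. A *$j$-stretch* is a maximal subwindow on which $F_{\tau,j}$ holds and the packet stored at node $j$ does not change. Let $M_j$ be the number of $j$-stretches, and put $M=\sum_{j<i}M_j$. Call the window *bad* if $Z\le M$. This event depends only on the variables $\tilde d_{\tau,k}$, $k\le i$, and $U_\tau$ in the window.

Suppose $D_{t,i}>x_i+w$. Then $t-w\ge1$, and node $i$ is overdue throughout $[t-w,t-1]$. In each clear slot $\tau$ of this interval, an overdue node $j\le i$ is scheduled and succeeds. We cannot have $j=i$, since that would give $D_{t,i}\le x_i+w$. Thus $j<i$ and

$$
d_{\tau,j}\le x_j<D_{\tau,j},
$$

so node $j$ delivers a packet that the AP did not have. This happens at most once per $j$-stretch. Consequently, every window of $\ell$ slots inside $[t-w,t-1]$ is bad.

**Step 2: Faster nodes use few clear slots.** We have $\Pr(F_{\tau,j})=\theta_i/\theta_j$. A $j$-stretch starts at $\tau$ only if $F_{\tau,j}$ holds together with one of the following:

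- $\tau$ is the first slot of the window;
- $\tilde d_{\tau,j}=1$;
- some $k$ with $j<k\le i$ has $\tilde d_{\tau-1,k}>x_k$ and an arrival in slot $\tau-1$.

By independence across nodes, (16), (17) and $\lambda_j\ell\ge1$,

$$
\mathbb E[M_j]\le\frac{\theta_i}{\theta_j}\Big(1+\ell\lambda_j+\ell\sum_{k>j}\frac{\lambda_kb_k}{1-b_k}\Big)\le\frac{3\theta_i\ell\lambda_j}{\theta_j}\le6\lambda_1\theta_i\ell .
$$

Since $\mathbb E[Z]=p\theta_i\ell$, Markov's inequality and the load assumption give

$$
\Pr\big(M\ge\mathbb E[Z]/2\big)\le\frac{12N\lambda_1}p\le\frac14.\tag{18}
$$

**Step 3: The number of clear slots is concentrated.** For $r\ge1$, the indicators of $\tilde d_{\tau,k}\le x_k$ and $\tilde d_{\tau+r,k}\le x_k$ have covariance

$$
\gamma_k^{x_k+\min\{r,x_k\}}-\gamma_k^{2x_k}\in[0,\;b_ke^{-\lambda_kr}].
$$

Write $(p\theta_i)^2\kappa(r)$ for the probability that both $\tau$ and $\tau+r$ are clear. A node in octave $s(i)-m$ has rate at least $2^{m-1}\lambda_i$. Using $(1-b_k)^{-2}\le2$, we get

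$$
1\le\kappa(r)\le\exp\Big(2\sum_{k\le i}b_ke^{-\lambda_kr}\Big)\le e^{\psi(\lambda_ir)/2},\qquad\psi(v)=\sum_{m\ge0}e^{-2^{m-1}v}.
$$

The function $\psi$ is decreasing. It is at most $\log_2(1/v)+O(1)$ for $v\le1$, and it is $O(e^{-v/2})$ for $v\ge1$. Since $1/(2\ln2)<1$, the absolute constant

$$
c_0=\int_0^\infty\big(e^{\psi(v)/2}-1\big)\,dv
$$

is finite, and $\sum_{r\ge1}(\kappa(r)-1)\le c_0/\lambda_i$. By (16) and the load assumption, $p\theta_i\ge\lambda_i$. Hence

$$
\frac{\operatorname{Var}Z}{\mathbb E[Z]^2}\le\frac1{p\theta_i\ell}+\frac{2c_0}{\lambda_i\ell}\le\frac{1+2c_0}{C_1}.
$$

Choose $C_1=32(1+2c_0)$. Chebyshev's inequality gives $\Pr(Z\le\mathbb E[Z]/2)\le1/8$. Together with (18), a window is bad with probability $q\le3/8$.

**Step 4: Many bad windows are unlikely.** The transition operator of $\tilde d_{t,k}$ is

$$
(P_kg)(d)=\lambda_kg(1)+\gamma_kg(d+1).
$$

Under the stationary geometric law, $d+1$ is distributed as $d$ conditioned on $d\ge2$, an event of probability $\gamma_k$. Thus

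$$
\operatorname{Var}(P_kg)=\gamma_k^2\operatorname{Var}(g(d)\mid d\ge2)\le\gamma_k\operatorname{Var}(g).
$$

Each $P_k$ fixes constants and preserves the mean-zero functions. The joint operator $P_1\otimes\dots\otimes P_i$ therefore has $L^2$ norm at most $\max_{k\le i}\sqrt{\gamma_k}=\sqrt{\gamma_i}$ on mean-zero functions.

Take windows of $\ell$ slots separated by gaps of $\ell$ slots. Let $\xi_n$ list the variables $\tilde d_{\tau,k}$, $k\le i$, and $U_\tau$ in the $n$th window. Then $(\xi_n)$ is a stationary Markov chain. Let $Q$ be its transition operator and $\Pi$ the projection onto constants. Conditioning on the last local ages of one window and the first local ages of the next gives

$$
\|Q-\Pi\|\le\gamma_i^{\ell/2}\le e^{-C_1/2}\le\frac18.
$$

We finish with the expander-walk argument [11]. Let $J$ be multiplication by the indicator that a window is bad. Then

$$
\|JQJ\|\le\|J\Pi J\|+\frac18=q+\frac18\le\frac12.
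$$

For $n\ge1$, the probability that $n$ successive windows are all bad is

$$
\big\langle J1,(JQJ)^{n-1}J1\big\rangle\le q\,2^{1-n}\le2^{-n}.
$$

These windows fit into $2n\ell$ slots, so Step 1 with $w=2n\ell$ proves (15). ∎

## Appendix D: Stationary and Markovian Arrivals

We prove Theorem 4. Let $\bar d_i$ be the stationary mean local age, and now put $A=\sum_i\omega_i\bar d_i$. Since $\mathbb E[d_{t,i}]\uparrow\bar d_i$, the proof of Proposition 1 applies unchanged.

*Upper bound.* Use Proposition 4 with $z_i=0$ and the probability vector $\mu_i\propto\sqrt{\omega_i(1/p_i+\bar d_i)}$. This gives

$$
NR^{\mathrm{pri}}\le\Big(\sum_i\sqrt{\omega_i/p_i+\omega_i\bar d_i}\Big)^2\le\big(\sqrt B+\sqrt{NA}\big)^2\le(\sqrt2+\sqrt N)^2NR^*.
$$

*Lower bound.* Let $\omega_i=p_i=1$. Take a small $\alpha>0$ and put $\varepsilon=\alpha^2$. Each node follows an independent stationary two-state chain. A slot without an arrival is followed by an arrival with probability $\varepsilon$. A slot with an arrival is followed by no arrival with probability $\varepsilon\alpha/(1-\alpha)$.

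A given set of $u\ge1$ consecutive slots then contains no arrival with probability $\alpha(1-\varepsilon)^{u-1}$. Hence $\bar d_i=1+1/\alpha$, and Proposition 1 gives

$$
R^{POMW}\le1+\frac1\alpha+N.\tag{19}
$$

Fix an age-priority policy $\pi$ and an integer $v\ge1$. Rank the nodes in decreasing order of $f_i(2v)$. In a sufficiently late window of $2v$ slots, a given node has local age above $2v$ throughout with probability $\alpha(1-\varepsilon)^{4v-2}$. At least one of the first $r$ nodes does so with probability at least

$$
r\alpha(1-\varepsilon)^{4v-2}(1-\alpha)^{N-1}.
$$

On that event, Proposition 2 shows that the node of rank $r$ has AoI above $v$ in at least half of the window. Summing over $r$,

$$
\liminf_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_i\Pr(D_{t,i}>v)\ge\frac{N+1}4\,\alpha(1-\alpha)^{N-1}(1-\varepsilon)^{4v-2}.
$$

Now sum over $v$ using Fatou's lemma. Since $\sum_{v\ge1}(1-\varepsilon)^{4v-2}\ge(1-\varepsilon)^2/(4\varepsilon)$,

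$$
R^\pi\ge\frac{N+1}{16\alpha}(1-\alpha)^{N-1}(1-\alpha^2)^2.\tag{20}
$$

This bound does not depend on $\pi$. The ratio of the right sides of (20) and (19) tends to $(N+1)/16$ as $\alpha\to0$, so it exceeds $N/16$ for small $\alpha$. ∎

## References

[1] J. Liu, R. Zhang, A. Gong, and H. Chen, "Optimizing age of information in wireless uplink networks with partial observations," arXiv:2202.03152.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803.

[3] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394.

[4] Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, "Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks," arXiv:1801.03975.

[5] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020.

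[6] Z. Zhao and I. Kadota, "Optimizing age of information without knowing the age of information," arXiv:2501.06688.

[7] I. Kadota, M. S. Rahman, and E. Modiano, "WiFresh: Age-of-information from theory to implementation," arXiv:2012.14337.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[9] B. B. Mandelbrot, "Renewal sets and random cutouts," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 22, 1972.

[10] L. A. Shepp, "Covering the line with random intervals," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 23, 1972.

[11] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.
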